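# Consistency of AIC over all candidate models in high-dimensional principal component analysis, with a sharp threshold near p = n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the AIC estimator of the number $k$ of significant components in the spiked covariance model when $p/n\to c\in(0,\infty)$ and the minimum is taken over all candidate models. For $p\ge n$ the quasi-AIC is used. The data are linear transforms of i.i.d. variables with finite fourth moment, $k=o(n)$, and the spikes need not be bounded. For $c\ne1$ we prove strong consistency under the gap condition of Bai, Choi and Fujikoshi (2018), which settles their three conjectures on AIC. For $c=1$ the gap condition is no longer sufficient, and we find the additional threshold. Let $d=|p-n+1|$. Each spike carries an explicit weight between $\log2$ and $1$. Under the gap condition, AIC is consistent, or selects almost all components, according as the total weight stays below or above $(d-\frac12)\log\{n/(d+1)\}$ by a constant factor. Hence, for bounded $k$ and under the gap condition, AIC is consistent if and only if $p\ne n-1$ for all large $n$. If moreover the population is normal and $p-n$ is constant, the error probability is $n^{-(2d-1)^2/16+o(1)}$ for $d\ge1$, and strong consistency holds if and only if $d\ge3$.

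*Key words and phrases.* AIC, consistency, hard edge, Marčenko–Pastur law, principal component analysis, random determinant, spiked model.

## 1. Introduction

Anyone who applies principal component analysis (PCA) to $n$ observations of $p$ variables must decide how many components to keep. In the spiked model of Johnstone (2001) this is a model selection problem. If $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of the population covariance matrix $\Sigma$, the candidate models are
$$M_j:\quad \lambda_j>\lambda_{j+1}=\dots=\lambda_p .$$
The index $k$ of the true model is the number of significant components, or spikes. Its estimation by the criterion of Akaike (1973) goes back to Wax and Kailath (1985).

Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of the mean-centered sample covariance matrix $S_n$, with divisor $N=n-1$. Put
$$r=\min(p,N),\qquad s=\max(p,N),\qquad d=s-r,$$
and let $\nu=n$ if $p<n$ and $\nu=p$ if $p\ge n$. With $\bar\ell_j=(r-j)^{-1}\sum_{i=j+1}^r\ell_i$, define
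$$A_j=(r-j)\log\bar\ell_j-\sum_{i=j+1}^r\log\ell_i-\frac{(r-j-1)(r-j+2)}{\nu},\qquad \hat k=\mathop{\arg\min}_{0\le j\le r-1}A_j. \tag{1.1}$$
Note that $A_{r-1}=0$. If $\ell_r=0$ we set $\hat k=r-1$. For $p<n$, minimizing $A_j$ is the same as minimizing AIC. For $p\ge n$, $A_j$ is the quasi-AIC of Bai, Choi and Fujikoshi (2018), hereafter BCF. We refer to both as AIC.

BCF considered $p/n\to c$ with $k$ fixed and with spikes that are all bounded or all divergent. They proved strong consistency under a gap condition on $\lambda_k$, provided that only the first $o(p)$ models are searched. They conjectured that this restriction can be removed for $c<1$ and for $c>1$ (their Conjectures 2 and 3), and that $k$ may diverge at some rate (their Conjecture 4).

The closest later result is that of Hu, Zhang, Guo and Zhu (2020). They obtain consistency in probability for $k=o(n^{1/4})$, or $k=o(n^{1/3})$ under normality, again against models of index $o(p)$. They and Chakraborty, Mukherjee and Chakrabarti (2020) also lower the required gap by reducing the penalty. Other criteria are studied by Hung, Huang and Ing (2022), Morimoto, Hung and Huang (2024) and Drton, McCormack and Windisch (2026). Mukherjee (2023) treats AIC-type criteria, including unrestricted search, in the spiked Wigner model. We know of no earlier proof that the unrestricted minimizer (1.1) is consistent.

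Our aim is to determine when it is, for every $c\in(0,\infty)$, assuming a finite fourth moment and $k=o(n)$. Theorem 3.1 shows that for $c\neq1$ the gap condition gives strong consistency. This proves Conjectures 2–4 of BCF simultaneously.

At $c=1$ the true model and the saturated model $M_{r-1}$ tie to leading order, and a second condition appears. Theorem 3.2 identifies it, with the sharp constant. For bounded $k$, given the gap condition, it reduces to $p\ne n-1$. For normal populations with $p-n$ constant, Theorem 3.3 gives the exact exponent of the error probability and separates consistency from strong consistency.

The proof for $c\ne1$ rests on a new inequality for the Marčenko–Pastur (MP) law (Lemma 2.3). For $c=1$ we expand $A_k$ beyond its leading order and control the smallest sample eigenvalues.

Section 2 states the assumptions and lemmas. Section 3 states and proves the main results, and Section 4 lists what remains open. The lemmas are proved in the Appendix.

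## 2. Notation and preliminary lemmas

As in BCF, the observations are $\mathbf y_j=\boldsymbol\mu+\Sigma^{1/2}\mathbf x_j$, $j\le n$. Here $X=(\mathbf x_1,\dots,\mathbf x_n)$ is the upper left $p\times n$ corner of one infinite array of i.i.d. real variables with mean 0, variance 1 and finite fourth moment. Let $H=I-\mathbf 1\mathbf 1^\top/n$ and $S_x=XHX^\top/N$, so that $S_n=\Sigma^{1/2}S_x\Sigma^{1/2}$. By scale invariance we take $\lambda_p=1$. The nonrandom quantities $p,k,\Sigma$ may depend on $n$. We assume:

**(C1)** $p/n\to c\in(0,\infty)$.

**(C2)** $\Sigma=I+U(\Lambda-I)U^\top$, where $U^\top U=I_k$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, $\lambda_k>1$ and $k=o(n)$.

Write $c_+=\max(c,1)$, $y=\min(c,1/c)$, $b=(1+\sqrt c)^2$, and
$$h(x)=x-1-\log x,\qquad \psi(\lambda)=\lambda+\frac{c\lambda}{\lambda-1}.$$
The function $\psi$ increases from $b$ to $\infty$ on $[1+\sqrt c,\infty)$, and $h(b/c_+)=h((1+\sqrt y)^2)<2y$. So there is a unique $\lambda_*>1+\sqrt c$ with $h(\psi(\lambda_*)/c_+)=2y$. With the convention $\lambda_k=\infty$ when $k=0$, the *gap condition* is

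**(C3)** $\liminf_n\lambda_k>\lambda_*$.

For fixed spikes above $1+\sqrt c$, this is condition (C3) of BCF when $c<1$ and their (C5) when $c>1$. It holds whenever $\lambda_k\to\infty$.

The estimator is *consistent* if $P(\hat k=k)\to1$, and *strongly consistent* if almost surely $\hat k=k$ for all large $n$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

Let $F_c$ be the MP law. We use the following facts [Bai and Silverstein (2010), Bai and Yin (1993), and Xiao and Zhou (2010) for the centered matrix]. Almost surely, the empirical spectral distribution (ESD) of $S_x$ tends to $F_c$, and $\|S_x\|\to b$. If $c\ne1$, its $r$th largest eigenvalue tends to $(1-\sqrt c)^2$. The same holds for $XX^\top/n$, with $\min(p,n)$ in place of $r$.

Since $\Sigma-I$ is nonnegative of rank $k$, interlacing gives, almost surely:
$$\text{the numbers }\ell_i/c_+,\ k<i\le r,\text{ have limiting distribution }F_y\text{ and are at most }(1+\sqrt y)^2+o(1). \tag{2.1}$$
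They are bounded away from 0 if $c\ne1$. In particular $\bar\ell_k\to c_+$.

The first lemma is known for a single vector [Bai, Miao and Pan (2007), Pan (2014)].

**Lemma 2.1.** *Assume (C1). Let $\mathcal N_n$ be nonrandom sets of unit vectors with $\log|\mathcal N_n|=o(n)$, and let $f$ be continuous. Then*
$$\max_{v\in\mathcal N_n}\Big|v^\top f(S_x)v-\int f\,dF_c\Big|\to0\quad a.s.$$
*The same holds for $XX^\top/n$. For a normal population and each $\varepsilon>0$, the probability that this maximum exceeds $\varepsilon$, or that $\|S_x\|>b+\varepsilon$, is $O(e^{-\gamma n})$.*

The unit sphere of the range of $U$ has a $1/4$-net with at most $9^k$ points. Hence, under (C2),
$$\Big\|U^\top f(S_x)U-\Big(\int f\,dF_c\Big)I_k\Big\|\to0\quad a.s. \tag{2.2}$$
Part (i) of the next lemma extends the limits of Baik and Silverstein (2006) and BCF to $k=o(n)$.

**Lemma 2.2.** *Assume (C1) and (C2), and put $\bar\psi(\lambda)=\psi(\max\{\lambda,1+\sqrt c\})$. Almost surely:*

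(i) $\max_{i\le k}|\ell_i/\bar\psi(\lambda_i)-1|\to0$.

(ii) *If $\liminf\lambda_k>1+\sqrt c$, then* $\sum_{i>k}\ell_i=\operatorname{tr}S_x-\sum_{i\le k}\{1+\psi(\lambda_i)-\lambda_i\}+o(k)$.

Let $u(\beta)$ be the $\beta$-quantile of $F_y$, and define
$$R(\beta)=\frac{\beta u(\beta)}{\int_0^\beta u(t)\,dt},\qquad \Phi(\beta)=\int_\beta^1\{2yt-h(R(t))\}\,dt .$$
BCF showed that $R$ is nondecreasing (their Lemma 2.3; the case $y=1$ follows by continuity). In their Appendix A.5 they computed
$$\Phi(0)=y+\int\log x\,dF_y=y(1-y)\sum_{j\ge0}\frac{y^j}{j+2}. \tag{2.3}$$
This is positive for $y<1$, and its value at $y=1$ is 0.

**Lemma 2.3.** *For every $y\in(0,1]$:* (i) $h(R(\beta))<2y\beta$ *for* $2/3\le\beta\le1$; (ii) $\Phi(\beta)>0$ *for* $0<\beta<1$.

The remaining lemmas concern $c=1$. Let $G_n$ be the product of the $r$ largest eigenvalues of $XHX^\top$, and put
$$T_n=\log\frac n{d+1},\qquad \Xi_n=\log G_n-\sum_{m=d+1}^s\log m .$$
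Here $T_n\to\infty$, and $(d+1)T_n\ge\log n$ for large $n$.

**Lemma 2.4.** *Let $c=1$.* (i) $\Xi_n/T_n\to-1$ *in probability.* (ii) *If $d/\log n\to\infty$, then $\liminf\Xi_n/\{(d+1)T_n\}\ge0$ a.s.*

For uncentered matrices, part (i) follows from the central limit theorems of Bao, Pan and Zhou (2015) and Wang, Han and Pan (2018). Centering changes $\log G_n$ on the scale that matters here, so we give a proof.

**Lemma 2.5.** *Let $c=1$, assume (C2), and let $k=O((d+1)T_n)$. There is $\varepsilon_0>0$ with the following property. Outside an event of probability at most $C\exp\{-\gamma(d+1)T_n^{2/3}\}+C\exp(-n^{1/3})$, if $\ell_r>0$ and $\bar\ell_k\le4$, then*
$$\min_{j>(1-\varepsilon_0)r}A_j\ge-C(d+1)T_n^{2/3}.$$
*For a normal population, the first term of the probability bound may be replaced by $C\exp[-\gamma\{(d+1)T_n\}^{4/3}]$.*

**Lemma 2.6.** *Let the population be normal, let $p-n$ be constant with $d\ge1$, and let $0<\mu<2$. Then, with positive probability, $\Xi_n<-(1+\mu)\log n$ infinitely often.*

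## 3. Main results

Following BCF, we use the identity
$$A_{j-1}-A_j=h_{r-j+1}(\ell_j/\bar\ell_j)-\frac{2(r-j+1)}\nu,\qquad h_m(x)=m\log\Big(1+\frac{x-1}m\Big)-\log x. \tag{3.1}$$
Each $h_m$ is nondecreasing on $[1,\infty)$, $h_m\to h$ locally uniformly, and $r/\nu\to y$. The first result holds for every $c$. Its differences are those given by (3.1), which do not require $\ell_r>0$.

**Proposition 3.1.** *Assume (C1)–(C3) and fix $\varepsilon\in(0,1)$. Almost surely, for all large $n$, $A_j-A_k>0$ for every $j\le(1-\varepsilon)r$ with $j\ne k$.*

*Proof.* For $1\le j\le k$ we have $\bar\ell_j/\ell_j\le k/(r-k)+\bar\ell_k/\ell_k$. By (2.1), Lemma 2.2(i) and (C3),
$$\liminf_n\ \min_{j\le k}\ \ell_j/\bar\ell_j>\psi(\lambda_*)/c_+ .$$
So (3.1) is eventually positive for all $j\le k$.

For $k<j\le(1-\varepsilon)r$, put $\beta_j=1-j/r$. Since $u$ is continuous on $[0,1]$, (2.1) gives $\ell_j/\bar\ell_j=R(\beta_j)+o(1)$ uniformly in $j$. Therefore, uniformly,
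$$A_j-A_{j-1}=2y\beta_j-h(R(\beta_j))+o(1).$$
By Lemma 2.3(i), these increments are eventually all positive for $j\le r/3$. For $r/3<j\le(1-\varepsilon)r$, summation gives $(A_j-A_k)/r=\Phi(\beta_j)+o(1)$ uniformly. By Lemma 2.3(ii), $\Phi$ has a positive minimum on $[\varepsilon,2/3]$. ∎

### 3.1. The case $c\ne1$

**Theorem 3.1.** *Assume (C1) and (C2).*

(i) *If $c\ne1$ and (C3) holds, then $\hat k$ is strongly consistent.*

(ii) *For any $c$, if $\liminf\lambda_k<\lambda_*$, then $\hat k$ is not consistent.*

*Proof.* (i) The eigenvalues in (2.1) are bounded away from 0, so $A_k/r\to-\int\log x\,dF_y-y=-\Phi(0)<0$ a.s. For $j>(1-\varepsilon)r$, the inequality of arithmetic and geometric means gives $A_j\ge-(\varepsilon r+2)^2/\nu$. Choose $\varepsilon$ with $\varepsilon^2y<\Phi(0)$. Then all these $A_j$ eventually exceed $A_k$, and Proposition 3.1 covers the other indices.

(ii) Along a subsequence, $\lambda_k\le\lambda'$ for some $\lambda'\in(1+\sqrt c,\lambda_*)$. There $\ell_k/\bar\ell_k\le\psi(\lambda')/c_++o(1)$ a.s., by Lemma 2.2(i). By (3.1), $A_{k-1}-A_k<0$ eventually along this subsequence. ∎

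### 3.2. The case $c=1$

Now $\Phi(0)=0$, and the preceding argument fails. Define
$$W_n=\sum_{i=1}^k\Big\{1-h\Big(\frac{\lambda_i}{\lambda_i-1}\Big)\Big\},\qquad D_n=\Big(d-\frac12\Big)\log\frac n{d+1}.$$
Under (C3) we eventually have $\lambda_i>2$, so each term of $W_n$ lies in $(\log2,1)$.

**Theorem 3.2.** *Assume (C1) with $c=1$, (C2) and (C3). Fix $\varepsilon\in(0,1)$.*

(i) *If $W_n\le(1-\varepsilon)D_n$ for all large $n$, then $\hat k$ is consistent. If in addition $d/\log n\to\infty$, it is strongly consistent.*

(ii) *If $W_n\ge(1+\varepsilon)D_n$ for all large $n$, then $\hat k/r\to1$ in probability.*

**Corollary 3.1.** *Assume (C1)–(C3), with $k$ bounded and any $c\in(0,\infty)$. Then $\hat k$ is consistent if and only if $p\ne n-1$ for all large $n$.*

Indeed, for $c=1$, $D_n$ tends to $+\infty$ along the indices with $d\ge1$, and it is negative when $d=0$. The proof of Theorem 3.2 applies along subsequences. It rests on the following expansion, in which $\Delta_n=s^{-1}\operatorname{tr}(XHX^\top)-r$.

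**Proposition 3.2.** *Under the assumptions of Theorem 3.2, almost surely, along the indices $n$ with $\ell_r>0$,*
$$A_k=W_n-D_n-(\Xi_n+T_n)+o(k)+O(d+1+|\Delta_n|). \tag{3.2}$$

*Proof.* Put $\xi_i=\lambda_i/(\lambda_i-1)$. For $c=1$ we have $\psi(\lambda_i)=\lambda_i+\xi_i=\lambda_i\xi_i$. By scale invariance we may compute $A_k$ from $\tilde\ell_i=N\ell_i/s$. Lemma 2.2(ii) gives
$$\sum_{i>k}\tilde\ell_i=r-k+\Delta_n-\sum_{i\le k}\xi_i+o(k).$$
Since $k$ and $\Delta_n$ are $o(n)$, the first term of $A_k$ equals
$$-\sum_{i\le k}\xi_i+o(k)+O(|\Delta_n|). \tag{3.3}$$

Write $S_x=ZZ^\top$ with $Z$ of size $p\times r$, and let $\Pi$ be the projection onto the range of $Z$. Then
$$\prod_{i\le r}\ell_i=\det(Z^\top\Sigma Z)=\det(Z^\top Z)\det\{I+(\Lambda-I)^{1/2}U^\top\Pi U(\Lambda-I)^{1/2}\}.$$
We have $I\succeq\Pi\succeq f(S_x)$ for $f(x)=\min(x/\eta,1)$ and any $\eta>0$. As $F_1$ has no atom at 0, (2.2) gives $\|U^\top\Pi U-I\|\to0$. So the last determinant is $e^{o(k)}\prod_{i\le k}\lambda_i$.

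By Lemma 2.2(i), $\prod_{i\le k}\tilde\ell_i=e^{o(k)}\prod_{i\le k}\lambda_i\xi_i$. By Stirling's formula, $\sum_{m=d+1}^s\log(m/s)=(d+\frac12)T_n-r+O(d+1)$. Hence
$$\sum_{i=k+1}^r\log\tilde\ell_i=\Xi_n+\Big(d+\frac12\Big)T_n-r-\sum_{i\le k}\log\xi_i+o(k)+O(d+1). \tag{3.4}$$
Finally, $\nu\in\{s,s+1\}$, so
$$(r-k-1)(r-k+2)/\nu=r-2k+o(k)+O(d+1). \tag{3.5}$$
Subtract (3.4) and (3.5) from (3.3), and use $2-\xi_i+\log\xi_i=1-h(\xi_i)$. ∎

*Proof of Theorem 3.2.* Since $pN=rs$,
$$s\Delta_n=\sum_{i\le p,\,j\le n}(x_{ij}^2-1)+p-\|X\mathbf 1\|^2/n ,$$
and the last two terms are $O(n)$ a.s. Thus $\Delta_n=O_P(1)$. Doob's inequality, applied in each index, shows that the largest such double sum with $p,n\le2^l$ has second moment $O(4^l)$. By the Borel–Cantelli lemma, $\Delta_n=O(\log n)$ a.s.

We also have $|D_n|\ge(d+1)T_n/4$ and $k\le W_n/\log 2$. Lemma 2.4(i) shows that $P(\ell_r>0)\to1$ and turns (3.2) into
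$$A_k=W_n-D_n+o_P(W_n+|D_n|). \tag{3.6}$$

(i) Here $D_n>0$ and $k=O((d+1)T_n)$. With probability tending to one, (3.6) gives $A_k\le-\varepsilon D_n/2$, while Lemma 2.5 gives $A_j\ge-o(D_n)$ for all $j>(1-\varepsilon_0)r$. Proposition 3.1 covers the other indices.

If $d/\log n\to\infty$, then Lemma 2.4(ii), the bound $\Delta_n=o(d)$ and (3.2) give $A_k\le-\varepsilon D_n/2$ eventually a.s. The exceptional probabilities in Lemma 2.5 are then summable. This gives strong consistency.

(ii) Here $W_n-D_n\ge\varepsilon(W_n+|D_n|)/3$. By (3.6), $A_k>0=A_{r-1}$ with probability tending to one. Proposition 3.1 then gives $P\{\hat k>(1-\delta)r\}\to1$ for every $\delta>0$. ∎

### 3.3. Normal populations with $c=1$

**Theorem 3.3.** *Assume (C1) with $c=1$, (C2) and (C3), and let the population be normal.*

(i) *If $k$ is bounded and $d\ge3$ for all large $n$, then $\hat k$ is strongly consistent.*

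(ii) *Suppose that $p-n$ is constant, $W_n/\log n\to w$ and $\mu:=d-\frac12-w>0$. Then*
$$P(\hat k\ne k)=n^{-\mu^2/4+o(1)}.$$
*Moreover, $\hat k$ is strongly consistent if $\mu>2$, and it is not if $\mu<2$.*

For bounded $k$ we have $w=0$. Together with Corollary 3.1, this shows that for constant $p-n$ strong consistency holds exactly when $d\ge3$.

*Proof.* Call a sequence of events *negligible* if its probabilities are $O(n^{-K})$ for every $K$. Apply Lemma 2.1 to a net and to the coordinate vectors, with a slowly decreasing tolerance and a slowly growing list of polynomials $f$. Outside a negligible event, the convergence of the ESD, the bound $\|S_x\|\le b+o(1)$ and (2.2) then hold uniformly. Lemma 2.2 and Propositions 3.1 and 3.2 are deterministic consequences of these three facts.

Since $\operatorname{tr}(XHX^\top)\sim\chi^2_{rs}$, the event $|\Delta_n|>(\log n)^{2/3}$ is negligible. So is the exceptional event of Lemma 2.5. In both parts of the theorem $k=O((d+1)T_n)$. Put $J_n=W_n-(d+\frac12)T_n$. Then for each $\delta>0$, outside a negligible event,
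$$\Xi_n<J_n-\delta(d+1)T_n\ \Longrightarrow\ \hat k\ne k\ \Longrightarrow\ \Xi_n<J_n+\delta(d+1)T_n. \tag{3.7}$$

By Bartlett's decomposition, $\Xi_n$ is distributed as $\sum_{m=d+1}^s\log(\chi_m^2/m)$ with independent terms. For fixed $t$ and $m>-2t$,
$$\log E(\chi^2_m/m)^t=t(t-1)/m+O(m^{-2}). \tag{3.8}$$
Hence $\log Ee^{t\Xi_n}=t(t-1)T_n+O(1)$ whenever $t>-(d+1)/2$.

(i) Take $t=-5/4$ and $\delta=1/20$. For $d\ge3$ we have $d-\frac74\ge\frac5{16}(d+1)$. Markov's inequality bounds the probability of the last event in (3.7) by
$$C\exp\Big[-\frac54\Big\{d-\frac74-\frac{d+1}{20}\Big\}T_n\Big]\le C\exp\Big\{-\frac{21}{64}(d+1)T_n\Big\}\le Cn^{-21/16}.$$
The last step uses $(d+1)T_n\ge4\log(n/4)$. The bound is summable.

(ii) Here $J_n/\log n\to-(1+\mu)$. The supremum of $-t(1+\mu)-t(t-1)$ is $\mu^2/4$. It is attained at $t=-\mu/2$, which lies inside the range $t>-(d+1)/2$. The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] and (3.7), with $\delta\downarrow0$, give the stated exponent.

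If $\mu>2$, the error probabilities are summable. If $\mu<2$, apply Lemma 2.6 with some $\mu'\in(\mu,2)$, together with the first implication in (3.7). Then $\hat k\neq k$ infinitely often with positive probability. ∎

### 3.4. Discussions and further remarks

Take $p=n$, so that $d=1$, and let $\lambda_k\to\infty$. Theorem 3.2 says that AIC is consistent if $k\le(\frac12-\varepsilon)\log n$, and that it selects almost all components if $k\ge(\frac12+\varepsilon)\log n$. The failure occurs however large the spikes are. For a normal population with $p=n$ and bounded $k$, the error probability decays only like $n^{-1/16+o(1)}$.

These failures are caused by the nearly saturated models. By Proposition 3.1, under (C1)–(C3), discarding any fixed fraction of the largest candidate models gives strong consistency for every $c$, even when $p=n-1$.

## 4. Concluding remarks and conjectures

For $k=o(n)$ and $c\ne1$, AIC needs no prior upper bound on the number of spikes: the gap condition suffices. For $c=1$ the spikes must also have total weight below $D_n$.

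We have not decided the borderline cases $\liminf\lambda_k=\lambda_*$, $W_n/D_n\to1$ and $\mu=2$, and we have not treated $k$ proportional to $n$. For nonnormal populations with $c=1$, we proved strong consistency only when $d/\log n\to\infty$. We expect more to be true.

**Conjecture.** *Theorem 3.3 holds for every sub-Gaussian distribution of the $x_{ij}$.*

## Appendix

### A.1. An additional lemma

We use Talagrand's inequality [see Ledoux (2001)]. If $\Psi$ is a convex $L$-Lipschitz function of independent variables bounded by $K$, then
$$P(|\Psi-\operatorname{med}\Psi|>t)\le4\exp\{-t^2/(16K^2L^2)\}.$$
An analogous bound holds for Lipschitz functions of standard normal variables. The next argument adapts the distance estimate of Tao and Vu (2010).

**Lemma A.1.** *Let $z$ have i.i.d. entries distributed as $x_{11}$. For nonrandom $v$ and $0\preceq B\preceq I$,*
$$P\{(z-v)^\top B(z-v)\le\tfrac12\operatorname{tr}B\}\le Ce^{-\gamma\operatorname{tr}B}.$$

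*Proof.* Choose $K$ with $P(|x_{11}|\le K)\ge0.95$ and $\operatorname{Var}(x_{11}\mid|x_{11}|\le K)\ge0.9$. Let $\mathcal I=\{a:|z_a|\le K\}$. By Hoeffding's inequality, $\sum_{a\in\mathcal I}B_{aa}\ge0.9\operatorname{tr}B$ except with probability $e^{-\gamma\operatorname{tr}B}$.

Condition on such an $\mathcal I$ and on the entries outside it. Then $\|B^{1/2}(z-v)\|$ is a convex 1-Lipschitz function of bounded independent variables, with second moment at least $0.81\operatorname{tr}B$. By Talagrand's inequality its variance is bounded, so its median is at least $0.9\sqrt{\operatorname{tr}B}-C$. Since $0.9>2^{-1/2}$, a second application gives the claim. ∎

### A.2. Proof of Lemma 2.1

Truncate the entries at a large constant and restandardize them. The difference from the original array is a centered i.i.d. array with arbitrarily small variance and finite fourth moment. By the limit theorem for the largest eigenvalue, the resulting change in $S_x$ is eventually arbitrarily small in norm. Approximating $f$ by polynomials, we may therefore assume that the entries are bounded. Normal entries are left untruncated.

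*The mean.* Fix $t>0$ and let $G=(S_x+t)^{-1}$. By the Schur complement formula, the upper left $2\times2$ block of $tG$ is $(I+\Gamma)^{-1}$, where $\Gamma_{ab}=z_a^\top Bz_b/N$. Here $z_1,z_2$ are the first two rows of $X$, and $B$ is independent of them with $0\preceq B\preceq t^{-1}I$. Thus
$$tG_{12}=-\frac{\Gamma_{12}}{(1+\Gamma_{11})(1+\Gamma_{22})}+O(|\Gamma_{12}|^3).$$
Write $(1+\Gamma_{aa})^{-1}=(1+\operatorname{tr}B/N)^{-1}+e_a$. The variables $\Gamma_{12},e_1,e_2$ are $O(n^{-1/2})$ in $L^3$. On expanding the product, every term except $\Gamma_{12}e_1e_2$ is linear in $z_1$ or in $z_2$, and so has mean zero. Hence $EG_{12}=O(n^{-3/2})$.

The rows of $X$ are exchangeable. So, uniformly over unit vectors $v$,
$$Ev^\top Gv=p^{-1}E\operatorname{tr}G+O(n^{-1/2})\to\int(x+t)^{-1}dF_c .$$
It follows that $Ev^\top f(S_x)v\to\int f\,dF_c$, uniformly in $v$, for every bounded continuous $f$.

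*Concentration.* Fix $z>b+2$. Let $\kappa(t)=t^2$ on $[0,\sqrt{b+1}]$, continued by its tangent line, and put
$$\Psi_v(X)=\max_{\|w\|\le1}\big\{2v^\top w-z\|w\|^2+\kappa(\|HX^\top w\|/\sqrt N)\big\}.$$
This function is convex and $O(n^{-1/2})$-Lipschitz in the Frobenius norm. It equals $v^\top(z-S_x)^{-1}v$ when $\|S_x\|\le b+1$. So it deviates from its median by more than $\varepsilon$ with probability $O(e^{-\gamma n})$.

By the first step, the medians tend to $\int(z-x)^{-1}dF_c$, uniformly in $v$. A union bound over $\mathcal N_n$ proves the claim for $f(x)=(z-x)^{-1}$. These functions span a dense subspace of $C[0,b+1]$, which gives the general case.

In the normal case, the bound for $\|S_x\|$ follows from the concentration of $\|XH\|$. The same proof works with $H$ omitted. ∎

### A.3. Proof of Lemma 2.2

We use the usual reduction to a $k\times k$ matrix [see Benaych-Georges and Nadakuditi (2011)]. Let
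$$K(z)=U^\top S_x(z-S_x)^{-1}U,\qquad g(z)=\int\frac{x}{z-x}\,dF_c .$$
The measure $x\,dF_c$ is a semicircle law, so $z=1+c+cg+1/g$. Thus $g(\psi(\lambda))=1/(\lambda-1)$ for $\lambda\ge1+\sqrt c$. Also, $zg(z)$ decreases on $[b,\infty)$.

(i) Fix $\varepsilon\in(0,1/2)$. The functions $x/\{(z-x)g(z)\}$, $z\ge b+\varepsilon$, form a relatively compact subset of $C[0,b+\varepsilon/2]$. So by (2.2), eventually
$$(1-\varepsilon)g(z)I\preceq K(z)\preceq(1+\varepsilon)g(z)I\quad\text{for all }z\ge b+\varepsilon .$$
With $S_x=ZZ^\top$, the nonzero $\ell_i$ are the nonzero eigenvalues of $Z^\top Z+Z^\top U(\Lambda-I)U^\top Z$. By Sylvester's law of inertia, for $z>\|S_x\|$ the number of $\ell_i$ above $z$ equals the number of eigenvalues of $(\Lambda-I)^{1/2}K(z)(\Lambda-I)^{1/2}$ above 1.

For $z=(1+\varepsilon)\bar\psi(\lambda_i)$ we have $(1+\varepsilon)(\lambda_i-1)g(z)\le1$, so $\ell_i\le z$. Now take $z=(1-2\varepsilon)\bar\psi(\lambda_i)$. If $z\ge b+\varepsilon$, then $(1-\varepsilon)(\lambda_i-1)g(z)\ge(1-\varepsilon)/(1-2\varepsilon)>1$, so $\ell_i>z$. Otherwise, use that $\ell_i$ is at least the $k$th eigenvalue of $S_x$. This eventually exceeds $b-\varepsilon$, and hence $z-2\varepsilon$. As $\varepsilon$ is arbitrary, (i) follows.

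(ii) Choose $\lambda'\in(1+\sqrt c,\liminf\lambda_k)$ and $z_0\in(b,\psi(\lambda'))$. Eventually $\ell_k>z_0>\|S_x\|\ge\ell_{k+1}$. From $\det(z-S_n)=\det(z-S_x)\det\{I-(\Lambda-I)K(z)\}$ we get
$$\sum_{i>k}\ell_i-\operatorname{tr}S_x=\frac1{2\pi\mathrm i}\oint_{|z|=z_0}z\operatorname{tr}\big[\{K(z)-(\Lambda-I)^{-1}\}^{-1}K'(z)\big]dz .$$
On this circle $g$ avoids the interval $[0,1/(\lambda'-1)]$. Indeed, $g$ is nonreal off the real axis, $g(-z_0)<0$, and $g(z_0)>1/(\lambda'-1)$. By (2.2), we may therefore replace $K$ and $K'$ by $gI$ and $g'I$, with total error $o(k)$.

The $i$th resulting integrand is $zg'(z)/\{g(z)-1/(\lambda_i-1)\}$. Its only pole outside the circle is $\psi(\lambda_i)$, with residue $\psi(\lambda_i)$. At infinity it is asymptotic to $(\lambda_i-1)/z$. So it contributes $\lambda_i-1-\psi(\lambda_i)$. ∎

### A.4. Proof of Lemma 2.3

Put $\rho=\sqrt y$, $b_y=(1+\rho)^2$ and $M=\int_0^\beta u$. Parametrize the support by $u=1+y-2\rho\cos\theta$, $0\le\theta\le\pi$. Then
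$$\frac{dM}{d\theta}=\frac2\pi\sin^2\theta,\qquad\frac{d\beta}{d\theta}=\frac{2\sin^2\theta}{\pi u}. \tag{A.1}$$

(i) Let $t=1+\cos\theta$, so that $u=b_y-2\rho t$ and $1-M=\frac2\pi\int_0^t\sqrt{v(2-v)}\,dv$. The last expression is convex on $[0,1]$, and at $t=\frac12$ it equals $\frac13-\frac{\sqrt3}{4\pi}<\frac15$. So for $t\le\frac12$,
$$1-M\le2t/5,\qquad(1-M)/M\le t/2 .$$
In this range $1\le u\le b_y$, whence $(1-M)/b_y\le1-\beta\le1-M$. Since $R=u\beta/M$, we obtain
$$\beta\ge1-\frac{2t}5,\qquad R\le u+\frac t2\,\frac u{b_y}(b_y-1)\qquad(t\le\tfrac12). \tag{A.2}$$
At $t=\frac12$ this gives
$$R\le1+\frac32\rho+\rho^2+\frac{\rho^2}4\Big\{1-\frac{2+\rho}{(1+\rho)^2}\Big\}\le P(\rho):=1+\frac32\rho+\frac{17}{16}\rho^2 .$$
A direct calculation yields
$$\frac d{d\rho}\Big\{\frac43\rho^2-h(P)\Big\}=\frac\rho P\Big(\frac5{12}-\frac{25}{32}\rho+\frac{221}{384}\rho^2\Big)>0,$$
because the quadratic has negative discriminant. Thus $h(P)<4y/3$. As $R$ is nondecreasing in $\beta$, we have $R\le P$ whenever $t\ge\frac12$. This proves (i) for such $t$.

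For $t\le\frac12$, (A.2) gives $R\le R^+(t):=b_y-2\rho t+t(b_y-1)/2$. The function $h(R^+(t))-2y(1-2t/5)$ is convex in $t$. At $t=0$ it equals $h(b_y)-2y<0$. At $t=\frac12$ we have $R^+=P+3y/16$. Since $h'\le1$, its value there is at most $(\frac43+\frac3{16}-\frac85)y<0$. So it is negative on $[0,\frac12]$, and (i) follows.

(ii) By (i), it suffices to treat $0<\beta\le2/3$. Let
$$L(\beta)=\beta\log(M/\beta)-\int_0^\beta\log u .$$
Differentiation gives $L'=h(R)$, so $\Phi(\beta)=\Phi(0)-y\beta^2+L(\beta)$.

Consider the triangle whose sides $1$ and $\rho$ enclose the angle $\theta$, and let $\omega$ be the angle opposite the side $\rho$. Then $d\omega/d\theta=(\rho\cos\theta-y)/u$, and integrating (A.1) gives
$$\pi y\beta=\rho\sin\theta+y\theta-(1-y)\omega .$$
Since $\rho\le1$, we have $\omega\le(\pi-\theta)/2$. Therefore
$$\pi y\beta+\frac\pi2(1-y)\ge\rho\sin\theta+\frac{1+y}2\,\theta\ge2\rho\sin\theta .$$
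With $\delta=(1-y)/(2y)$, this says that
$$\frac{d\log u}{d\beta}=\frac{\pi\rho}{\sin\theta}\ge\frac2{\beta+\delta}.$$
So $u(\beta)/(\beta+\delta)^2$ is nondecreasing. Consequently $R$, and hence $L=\int h(R)$, can only decrease if $u$ is replaced by $(\beta+\delta)^2$.

Put $\tau=\beta/(\beta+2\delta)=y\beta/(y\beta+1-y)$, and let $V$ be uniform on $[-1,1]$. The replacement gives
$$\frac{L(\beta)}\beta\ge\log E(1+\tau V)^2-E\log(1+\tau V)^2=\log\Big(1+\frac{\tau^2}3\Big)+\sum_{j\ge1}\frac{\tau^{2j}}{j(2j+1)}>\frac23\tau^2 .$$
The last step uses $\log(1+x)\ge x-x^2/2$ and the first two terms of the series. Now $\beta\le2/3$ and $(y\beta+1-y)^2\le y\beta^2+1-y$, so $L(\beta)>y^2\beta^4/(y\beta^2+1-y)$. By (2.3),
$$\Phi(\beta)>\Phi(0)-\frac{y(1-y)\beta^2}{y\beta^2+1-y}\ge\Phi(0)-\frac{4y(1-y)}{9-5y}=y(1-y)\sum_{j\ge0}y^j\Big\{\frac1{j+2}-\frac49\Big(\frac59\Big)^j\Big\}.$$
Every coefficient in braces is positive, because $(j+2)(5/9)^j$ decreases from 2. For $y=1$ the right-hand side is 0. Thus $\Phi(\beta)>0$ in all cases. ∎

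### A.5. Proof of Lemma 2.4

We follow the method of perpendiculars of Girko (1997) and Bao, Pan and Zhou (2015).

*Step 1: factorization.* We write $G_n$ as a product of steps of the form
$$m(1+Y)=\|Q(z-v)\|^2 .$$
Here $z$ is a new row or column of $X$. The projection $Q$, of rank $m$, and the vector $v=Qv$ depend only on the earlier rows or columns.

If $p\le N$, then $G_n$ is the product of the squared distances of each row from the span of $\mathbf 1$ and the earlier rows. Here $v=0$ and $m=s,\dots,d+1$.

If $p>N$, then
$$G_n=\frac1n\prod_{j=2}^n\operatorname{dist}^2\big(\mathbf x_j,\operatorname{aff}(\mathbf x_1,\dots,\mathbf x_{j-1})\big).$$
Let $X_j$ consist of the first $j$ columns, and let $n_0=\lfloor n/2\rfloor$. The factors with $j\le n_0$ have product $\det(X_{n_0}^\top X_{n_0})\,\mathbf 1^\top(X_{n_0}^\top X_{n_0})^{-1}\mathbf 1$. By the Bai–Yin theorem, the quadratic form eventually lies between two positive constants. The determinant is a product of steps with $v=0$ and $m=p,\dots,p-n_0+1$.

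For $j>n_0$, let $v$ be the point of the affine hull nearest to the origin, and let $Q$ project onto the orthogonal complement of its direction space. Then $m=p-j+2$ runs from $p-n_0+1$ to $d+1$. The norm $\|v\|$ is nonincreasing in $j$, and almost surely it is eventually at most a constant $C_0$. One rank, of order $n$, occurs twice, and it offsets the factor $1/n$.

In both cases, almost surely,
$$\Xi_n=\sum_{\text{steps}}\log(1+Y)+O(1). \tag{A.3}$$
Call a step *regular* if all earlier factors are nonzero, so that $Q$ has the stated rank, and $\|v\|\le C_0$. Regularity is determined by the past. At irregular steps we redefine $Y=0$. We shall see that this changes nothing on the events used below.

*Step 2: delocalization.* Let $m_1=\lfloor n/T_n\rfloor$ and $\kappa=\max_aQ_{aa}+\|v\|^2$. Over the steps with $m\le m_1$, $\kappa$ is nonincreasing. Consider the step $m=m_1$. The number of earlier vectors and their dimension are both asymptotic to $n$.

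The range of $Q$ lies in the kernel of the sample covariance matrix of these vectors, taken uncentered if $p\le N$ and centered if $p>N$. Apply Lemma 2.1 to this matrix, to the coordinate vectors and to $f(x)=(1-x/\eta)_+$. It gives $\max_aQ_{aa}\le F_1(\eta)+o_P(1)$.

If $p>N$, then $\|v\|^2=\min\{\|X_{j-1}w\|^2:\mathbf 1^\top w=1\}$. By Lemma 2.1 for the transposed matrix,
$$\|v\|^{-2}\ge\mathbf 1^\top(X_{j-1}^\top X_{j-1}+\eta p)^{-1}\mathbf 1\to\int(x+\eta)^{-1}dF_1$$
in probability. The limit tends to infinity as $\eta\downarrow0$. Hence there are numbers $\kappa_n\to0$ such that, with probability tending to one, $\kappa\le\kappa_n$ at all steps with $m\le m_1$.

*Step 3: one regular step.* All expectations in this step are conditional on the past. We have $EY=\|v\|^2/m$ and $mY=Z_1+Z_2$, where
$$Z_1=\sum_{a\ne b}Q_{ab}z_az_b,\qquad Z_2=\sum_aQ_{aa}(z_a^2-1)-2v^\top z+\|v\|^2 .$$
These satisfy $EZ_1^2=2(m-\sum_aQ_{aa}^2)$, $EZ_1^4\le Cm^2$ and $EZ_2^2\le C\kappa m$. Thus $EY^2\le C/m$. As $m\to\infty$ and $\kappa\to0$, the variables $mY^2$ are uniformly integrable, with mean tending to 2.

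Let $\varphi(t)=\log\max(1+t,\frac12)$. For $t\ge-1$,
$$|\varphi(t)|\le2|t|,\qquad|\varphi(t)-t+t^2/2|\le Ct^2\min(|t|,1),\qquad e^{-\varphi(t)}\le1-t+2t^2 .$$
Consequently
$$|E\varphi(Y)|+E\varphi(Y)^2\le C/m,\qquad Ee^{-\varphi(Y)}\le1+C/m, \tag{A.4}$$
and $mE\varphi(Y)\to-1$ uniformly as $m\to\infty$ and $\kappa\to0$. Also, Lemma A.1 gives $P(Y<-\frac12)\le Ce^{-\gamma m}$.

*Step 4: proof of (i).* Fix $m_0$. Except with probability $Ce^{-\gamma m_0}$, every step with $m>m_0$ has $Y\ge-\frac12$.

At a regular step with $m\le m_0$ and $\kappa\le\kappa_n$, take a unit vector $w$ in the range of $Q$. Then $\max_aw_a^2\le\kappa_n$ and $m(1+Y)\ge\{w^\top(z-v)\}^2$. The Berry–Esseen theorem gives
$$P\{m(1+Y)\le t\mid\text{past}\}\le C(\sqrt t+\sqrt{\kappa_n}).$$
Since $m_0$ is arbitrary, all steps are regular with probability tending to one, and $\sum\log(1+Y)=\sum\varphi(Y)+O_P(1)$.

By (A.4), the sum $\sum\varphi(Y)$ differs from the sum of its conditional means by $O_P(\sqrt{T_n})$. The conditional means with $m\le m_0$ or $m>m_1$ add up to $O(\log m_0+\log T_n)$. By Steps 2 and 3, the others add up to $-T_n$, with a relative error that vanishes in probability as $n\to\infty$ and then $m_0\to\infty$. This proves (i).

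*Step 5: proof of (ii).* If $d/\log n\to\infty$, then $\sum_n\sum_{m>d}e^{-\gamma m}<\infty$. So almost surely, for large $n$, all steps are regular and have $Y\ge-\frac12$. By (A.4), $E\exp\{-\sum\varphi(Y)\}\le Ce^{CT_n}$. Hence, for each $\varepsilon>0$,
$$P\Big\{\sum\varphi(Y)<-\varepsilon(d+1)T_n\Big\}\le Ce^{CT_n-\varepsilon(d+1)T_n},$$
which is summable. Now use (A.3). ∎

### A.6. Proof of Lemma 2.5

Put $\eta_0=T_n^{1/3}\sqrt{(d+1)/n}$. Then $\eta_0\to0$ and $k+d+\sqrt n=o(n\eta_0)$. For $\eta_0\le\eta\le4$, let
$$V=V(\eta)=\operatorname{tr}\,\eta^2(XX^\top/n+\eta^2)^{-1}.$$
Let $B_j$ be the matrix under the trace with column $j$ of $X$ deleted. Then $0\preceq B_j\preceq I$ and $V\le\operatorname{tr}B_j\le V+1$. The Sherman–Morrison formula gives
$$\sum_{j=1}^n\Big(1+\frac{\mathbf x_j^\top B_j\mathbf x_j}{n\eta^2}\Big)^{-1}=n-p+V. \tag{A.5}$$

By Lemma A.1, except with probability $Cne^{-\gamma\sqrt n}$, either $V<\sqrt n$ or $\mathbf x_j^\top B_j\mathbf x_j\ge V/2$ for all $j$. In the second case (A.5) gives $V\le d+1+2n^2\eta^2/V$. In both cases $V\le2n\eta$ for large $n$.

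Jensen's inequality in (A.5) gives $(EV+d+1)(EV+1+n\eta^2)\ge n^2\eta^2$. So $EV\ge n\eta/5$ for large $n$. Replacing one column changes $V$ by at most 1. By the bounded differences inequality, $P(V<n\eta/6)\le e^{-\gamma n\eta^2}$. Also, $V$ is $(2/\eta)$-Lipschitz in $X$, by the Hoffman–Wielandt inequality for singular values. For normal entries this improves the bound to $Ce^{-\gamma n^2\eta^4}$.

Take a union bound over $\eta=2^l\eta_0$ and use the monotonicity of $V$. The matrix $\Sigma^{1/2}XH-X$ has rank at most $k+1$, and $p-r\le d$. So passing to the $\ell_i$ costs $O(k+d+1)=o(n\eta_0)$, apart from the scaling factor $N/n$. Outside an event with the stated probability, we obtain constants $0<c_1<c_2$ with
$$c_1n\eta\le\tilde V(\eta):=\sum_{i\le r}\frac{\eta^2}{\ell_i+\eta^2}\le c_2n\eta\qquad(\eta_0\le\eta\le2). \tag{A.6}$$

Let $\kappa=c_1/(6c_2)$. Consider $j\ge k$ with $m:=r-j>2c_2n\eta_0/\kappa$, and put $\eta=\bar\ell_j^{1/2}\le2$. By Jensen's inequality, $\tilde V(\eta)\ge m/2>\tilde V(\eta_0/\kappa)$. So $\kappa\eta>\eta_0$.

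Let $m'$ be the number of $i\le r$ with $\ell_i<\bar\ell_j/2$. All such $i$ exceed $j$. For every other $i$, the $i$th term of $\tilde V(\kappa\eta)$ is at most $3\kappa^2$ times the $i$th term of $\tilde V(\eta)$. By (A.6),
$$6\kappa^2\tilde V(\eta)\le\tilde V(\kappa\eta)\le m'+3\kappa^2\tilde V(\eta).$$
Thus $m'\ge3\kappa^2m/2$. The first two terms of $A_j$ add up to $\sum_{i=j+1}^rh(\ell_i/\bar\ell_j)$, which is at least $m'h(\frac12)\ge c_3m$ for a constant $c_3>0$. The penalty term is at most $2m^2/r$.

Take $\varepsilon_0=\min(c_3,1)/2$. Then $A_j\ge0$ whenever $2c_2n\eta_0/\kappa<m<\varepsilon_0r$. For smaller $m$ we have $A_j\ge-2m^2/r\ge-Cn\eta_0^2=-C(d+1)T_n^{2/3}$. ∎

### A.7. Proof of Lemma 2.6

*A joint representation.* Helmert's transformation removes the centering for all $n$ at once. After transposing if necessary, $G_n=\det(Z_sZ_s^\top)$, where $Z_s$ is the $(s-d)\times s$ corner of one standard normal array. The index $s$ runs through all large integers.

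Fix $i$. For $s\geq i$, consider the orthogonal complement in $\mathbb R^s$ of the first $i-1$ rows, truncated to $s$ coordinates. These spaces increase with $s$. In an orthonormal basis adapted to them, row $i$ has i.i.d. standard normal coordinates, independent of the earlier rows.

So there are independent processes $\chi_i(\cdot)$, each the partial sums of squared standard normals, such that for all $s$ simultaneously
$$\Xi_n=\sum_{m=d+1}^s\zeta_{s,m},\qquad\zeta_{s,m}=\log\{\chi_{s-m+1}(m)/m\}.$$
Let $m_0=\max(4,d+1)$. Almost surely, the terms with $m<m_0$ are eventually at most $C\log\log s$. We may therefore discard them.

*A truncated second moment.* We argue as in Berestycki (2017). Choose $\alpha\in(\mu/2,1)$ and $\varepsilon,\sigma\in(0,1)$ with $(1+\varepsilon)\alpha^2<\sigma$. Define
$$e_{s,m}=\frac{e^{-\alpha\zeta_{s,m}}}{Ee^{-\alpha\zeta_{s,m}}},\qquad Y_s(l)=\prod_{m=\max(m_0,2^l)}^se_{s,m},\qquad Y_s=Y_s(0).$$
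Let $\mathcal E_s$ be the event that
$$\sum_{m=m_0}^s\zeta_{s,m}\le-\Big(1+\frac\mu2+\alpha\Big)\log s\quad\text{and}\quad Y_s(l)\le K(s/2^l)^\sigma\ \text{ for all }l\ge0\text{ with }2^l\le s .$$
Let $P_s$ be the probability measure with density $Y_s$. Under $P_s$, by (3.8), the sum has logarithmic moment generating function $\{t^2-(1+2\alpha)t\}\log s+O(1)$ for small $|t|$. So the first inequality holds with $P_s$-probability tending to one.

Again by (3.8), $EY_s(l)^{1+\varepsilon}\le C(s/2^l)^{\varepsilon(1+\varepsilon)\alpha^2}$. By Markov's inequality and a geometric sum over $l$, the second condition fails with $P_s$-probability at most $CK^{-\varepsilon}$. Fix $K$ so large that $E[Y_s1_{\mathcal E_s}]\ge\frac12$ for large $s$.

Let $s'=s+\tau$ with $1\le\tau\le s$, and choose $l$ with $2^l\le\tau<2^{l+1}$. Then
$$E[Y_s1_{\mathcal E_s}Y_{s'}]\le K(s/2^l)^\sigma\,E\Big[Y_{s'}\prod_{m_0\le m<2^l}e_{s,m}\Big].$$
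The factors $e_{s,m}$ and $e_{s',m+\tau}$ involve the same process $\chi=\chi_{s-m+1}$. Different pairs, and the unpaired factors, are independent. Since $\chi(m)/\chi(m+\tau)$ is independent of $\chi(m+\tau)$,
$$E[e_{s,m}e_{s',m+\tau}]=E[e_{s',m+\tau}^2]\le1+C/\tau .$$
There are fewer than $\tau$ pairs, so $E[Y_s1_{\mathcal E_s}Y_{s'}]\le C(s/\tau)^\sigma$. On the diagonal, $E[Y_s^21_{\mathcal E_s}]\le Ks^\sigma$.

Hence $\sum_{J<s\le2J}Y_s1_{\mathcal E_s}$ has mean at least $J/2$ and second moment at most $CJ^2$. By the Cauchy–Schwarz inequality, $P(\bigcup_{J<s\le2J}\mathcal E_s)$ is bounded away from zero. So $\mathcal E_s$ occurs infinitely often with positive probability. Since $\mu/2+\alpha>\mu$, the lemma follows. ∎
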